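# The Exact Worst-Case Convergence Factor and Optimal Parameters of the UPSS Method for Non-Hermitian Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the UPSS iteration of Dou, Yang and Wu for saddle-point systems whose $(1,1)$-block has positive definite Hermitian part and whose $(1,2)$-block has full column rank. Their sufficient convergence condition is shown to be necessary. For classes of problems described by bounds on the preconditioned blocks, we determine the exact worst-case convergence factor for all parameters in the convergence range, together with a dimension-free error bound valid at every step. No normality or commutativity is assumed. The unique parameters minimizing this factor are obtained from one quartic equation. The minimum depends only on an operator angle $\phi$ and a Schur complement condition number $\kappa$, and equals $1-\Theta(\cos\phi/\sqrt\kappa)$.

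**AMS subject classifications:** 65F08, 65F10, 65F20

**Key words:** Saddle-point problems, Uzawa method, shift-splitting, convergence factor, optimal parameters, scaled relative graph.

## 1. Introduction

We are concerned with the linear system

$$\mathcal Ax:=\begin{pmatrix}A&B\\-B^*&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix}=:b.\tag{1.1}$$

Throughout, the Hermitian part $H=(A+A^*)/2$ of $A\in\mathbb C^{n\times n}$ is positive definite and $B\in\mathbb C^{n\times m}$ has rank $m$. Linearized incompressible flow is a typical source of such systems; see the survey [4].

The Uzawa method [1] solves a system with $A$ at every step, and many variants replace $A$ by a preconditioner [5, 21]. Starting from the shift-splitting of Bai, Yin and Su [3], Dou, Yang and Wu [10] chose the preconditioner $(\alpha P+A)/2$. Their UPSS method involves two Hermitian positive definite matrices $P,Q$ and two parameters $\alpha,\tau>0$. Their main result [10, Theorem 3.1] states that it converges if

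$$0<\tau<\frac{2\alpha}{\lambda_{\max}(Q^{-1}B^*P^{-1}B)}.\tag{1.2}$$

This theorem gives no rate, and the choice of the parameters is left open in [10]. Its proof uses a quadratic equation whose coefficients are Rayleigh quotients. When $n>m$, the quotient involving $B$ is not bounded away from zero, and at zero the equation has the root $1$. Bounds on these quotients alone therefore give no factor below one.

For Hermitian $A$, Bai, Parlett and Wang [2] found the optimal parameters of the related GSOR method by decoupling it into scalar problems. Such a decoupling is in general unavailable here.

The UPSS method is also related to convex optimization. As shown in Section 2, it is the Chambolle–Pock method [6] with relaxation parameter $2$, the endpoint of the usual range $(0,2)$ [8, 14]. The linear rates in Refs. [9, 11] concern the unrelaxed method and convex objectives, which correspond to Hermitian $A$. Tight rates for non-symmetric operators are known for Douglas–Rachford splitting [12], which for (1.1) requires a projection onto the constraint set. A square-root dependence on the conditioning of the constraints is known for other, accelerated methods in convex minimization [7, 19] and in decentralized variational inequalities [15]. To our knowledge, the exact worst-case factor and optimal parameters of the UPSS method have not been determined before.

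In this work, we first show that (1.2) is also necessary. Our main result gives the exact worst-case factor, and its most familiar case is the following. Assume that, for some $0<\mu<M$ and $0<\eta_1\le\eta_2$,

$$H\succeq\mu P,\qquad\|P^{-1/2}AP^{-1/2}\|\le M,\qquad\sigma(Q^{-1}B^*P^{-1}B)\subset[\eta_1,\eta_2].\tag{1.3}$$

For $0<\tau<2\alpha/\eta_2$, the largest spectral radius of the iteration matrix over all such problems is

$$\max_\pm\frac{\bigl|\alpha\delta\pm\sqrt{z_0^2-\alpha^2(1-\delta^2)}\bigr|}{|\alpha+z_0|},\qquad z_0=\mu+i\sqrt{M^2-\mu^2},\quad\delta=\max_{j=1,2}\Bigl|1-\frac{\tau\eta_j}{\alpha}\Bigr|.\tag{1.4}$$

We also bound the error at every step and minimize the worst-case factor over $(\alpha,\tau)$. Under (1.3), the optimized method gains a digit in $O((M/\mu)\sqrt{\eta_2/\eta_1})$ steps. The exact Uzawa method needs the square of this order in the worst case.

We describe $A$ by the scaled relative graph of Ryu, Hannah and Yin [18], whose convexity for linear operators is due to Pates [17]. Combining a quadratic constraint with a Lyapunov function is a known technique; see Lessard, Recht and Packard [16]. The new ingredient is an explicit Lyapunov function that yields the exact factor.

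Section 2 recalls the method and defines the problem classes. Section 3 contains the convergence results and Section 4 the optimal parameters. Section 5 applies them to the test problem of [10], and Section 6 concludes the paper.

## 2. The UPSS Iteration Method

**Method 2.1** (The UPSS Method [10]). Fix Hermitian positive definite $P\in\mathbb C^{n\times n}$, $Q\in\mathbb C^{m\times m}$ and $\alpha,\tau>0$. From any $u_0,v_0$, iterate

$$\begin{cases}u_{k+1}=u_k+2(\alpha P+A)^{-1}(f-Au_k-Bv_k),\\ v_{k+1}=v_k+\tau Q^{-1}(B^*u_{k+1}-g).\end{cases}$$

Its iteration matrix can be written as

$$\mathcal T=(\mathcal G+\mathcal A)^{-1}(\mathcal G-\mathcal A),\qquad\mathcal G=\begin{pmatrix}\alpha P&-B\\-B^*&(2/\tau)Q\end{pmatrix}.\tag{2.1}$$

Taking a Schur complement shows that $\mathcal G$ is positive definite exactly when (1.2) holds. We then write $\|e\|_{\mathcal G}^2=e^*\mathcal Ge$. The midpoint $\hat x=(x_k+x_{k+1})/2$ solves $(\mathcal G+\mathcal A)\hat x=\mathcal Gx_k+b$. This is a Chambolle–Pock step in the form given by He and Yuan [14], and $x_{k+1}=2\hat x-x_k$.

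Let $x_*=(u_*;v_*)$ solve (1.1) and put $e_k=x_k-x_*$. Define

$$\bar A=P^{-1/2}AP^{-1/2},\quad Z=\bar A/\alpha,\quad C=(\alpha P)^{-1/2}B(2Q/\tau)^{-1/2},\quad K=CC^*.$$

The scaled errors $U_k=(\alpha P)^{1/2}(u_k-u_*)$ and $V_k=(2Q/\tau)^{1/2}(v_k-v_*)$ satisfy

$$U_{k+1}-U_k+Z(U_{k+1}+U_k)+2CV_k=0,\qquad V_{k+1}-V_k=2C^*U_{k+1},\tag{2.2}$$

$$e_k^*\mathcal Ge_k=\|V_k-C^*U_k\|^2+U_k^*(I-K)U_k.\tag{2.3}$$

The nonzero eigenvalues of $K$ are $p=\tau\eta/(2\alpha)$ with $\eta\in\sigma(Q^{-1}B^*P^{-1}B)$.

In the *scalar problem* $n=m=1$, $Z=\zeta$, $K=p$, the eigenvalues of $\mathcal T$ solve

$$(1+\zeta)\lambda^2-2s\lambda+(1-\zeta)=0,\qquad s=1-2p;$$

compare [10, (3.3)]. Its spectral radius is therefore

$$r(\zeta,s)=\max_\pm\frac{|s\pm\sqrt{s^2-1+\zeta^2}|}{|1+\zeta|}.$$

This function is continuous for $\operatorname{Re}\zeta>0$, and $r(\zeta,s)=r(\bar\zeta,s)=r(\zeta,-s)$.

The scaled relative graph of $\bar A$ is

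$$\Gamma(\bar A)=\{z\in\mathbb C:\ \operatorname{Re}z=\operatorname{Re}(x^*\bar Ax),\ |z|=\|\bar Ax\|\text{ for some unit vector }x\in\mathbb C^n\}.$$

**Definition 2.1.** A compact subset $\Gamma$ of the open right half-plane is *admissible* if it is symmetric about the real axis, contains a nonreal point, and has a convex image under $z\mapsto(\operatorname{Re}z,|z|^2)$. Its *angle* is $\phi=\max_{z\in\Gamma}\arg z\in(0,\pi/2)$. For $0<\eta_1\le\eta_2$, the class $\mathcal C=\mathcal C(\Gamma,\eta_1,\eta_2)$ consists of all $(A,B,P,Q)$, of any dimensions, such that

$$\Gamma(\bar A)\subset\Gamma,\qquad\sigma(Q^{-1}B^*P^{-1}B)\subset[\eta_1,\eta_2].$$

There are two basic examples.

- The segment $\Gamma_{\mu,M}=\{z:\operatorname{Re}z\ge\mu,\ |z|\le M\}$ with $0<\mu<M$ is admissible. Its class is given by (1.3), and $\cos\phi=\mu/M$.
- If $A\ne A^*$, then $\Gamma(\bar A)$ itself is admissible. Its image is the numerical range of $(\bar A+\bar A^*)/2+i\bar A^*\bar A$, which is convex by the Toeplitz–Hausdorff theorem. Any $x$ with $x^*\bar Ax\notin\mathbb R$ gives a nonreal point. Here $\phi$ is Gustafson's operator angle of $\bar A$ [13].

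## 3. Convergence Results

We begin with four lemmas. For $0\le\delta<1$, put

$$\beta(\zeta,\delta)=\frac{1-r(\zeta,\delta)^2}{1+r(\zeta,\delta)^2}.$$

For real numbers $\beta$ and $\epsilon$, put

$$F(\zeta)=F(\zeta;\beta,\epsilon,\delta)=(1-\beta^2)|\zeta-\epsilon|^2-(1-\theta^2)|\zeta-\beta|^2,\qquad\theta=\frac{\epsilon}{\sqrt{1-\delta^2}}.$$

**Lemma 3.1.** *Let $\operatorname{Re}\zeta>0$, $\operatorname{Im}\zeta\ge0$ and $\delta=\tanh c$ with $c\ge0$. Write $\zeta\cosh c=\cosh(a+i\omega)$ with $a\ge0$ and $0\le\omega<\pi/2$. Then*

$$\beta:=\beta(\zeta,\delta)=\frac{\cos\omega}{\cosh(a+c)}.\tag{3.1}$$

*Moreover, $\epsilon=\cos\omega/(\cosh a\cosh c)$ satisfies $0<\beta\le\epsilon\le\sqrt{1-\delta^2}$ and $F(\zeta;\beta,\epsilon,\delta)=0$.*

*Proof.* The representation exists and is unique, since $\cosh$ maps the stated half-strip bijectively onto $\{\operatorname{Re}\zeta>0,\operatorname{Im}\zeta\ge0\}$. The eigenvalues of the scalar problem with $s=\delta$ are

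$$\frac{\sinh c\pm\sinh(a+i\omega)}{\cosh c+\cosh(a+i\omega)}=\tanh\frac{c\pm(a+i\omega)}2.$$

Their squared moduli are $(\cosh(c\pm a)-\cos\omega)/(\cosh(c\pm a)+\cos\omega)$. The upper sign gives the maximum, which proves (3.1). The inequalities follow from $\sqrt{1-\delta^2}=1/\cosh c$.

Next, $\theta=\cos\omega/\cosh a$, and the addition formulas give

$$(\zeta-\epsilon)\cosh c=\sinh a\,(\cos\omega\tanh a+i\sin\omega),$$
$$(\zeta-\beta)\cosh c=\sinh a\,(\cos\omega\tanh(a+c)+i\sin\omega).$$

The squared moduli of the right-hand sides are $(1-\theta^2)\sinh^2a$ and $(1-\beta^2)\sinh^2a$. Hence $F(\zeta)=0$. $\square$

**Lemma 3.2.** *If $0<\beta<\epsilon\le\sqrt{1-\delta^2}$, then $\{F\le0\}$ is a closed disc, possibly a point, centered on the positive real axis. It lies in the sector $\cos(\arg\zeta)\ge\theta$ of the open right half-plane.*

*Proof.* Expand $F=\ell_2|\zeta|^2-2\ell_1\operatorname{Re}\zeta+\ell_0$. Then

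$$\ell_2=\theta^2-\beta^2>0,\qquad\ell_1=(\epsilon-\beta)(1+\beta\epsilon)+\beta(\theta^2-\epsilon^2)\ge\epsilon-\beta,$$
$$\ell_1^2-\ell_0\ell_2=(1-\beta^2)(1-\theta^2)(\epsilon-\beta)^2.$$

The center is $\ell_1/\ell_2>0$. The ratio of radius to center is $\sqrt{\ell_1^2-\ell_0\ell_2}/\ell_1\le\sqrt{1-\theta^2}<1$. $\square$

The next lemma is the key step. It requires no relation between the eigenvectors of $Z$ and those of $K$.

**Lemma 3.3.** *Let $0\le\delta<1$ and $0<\beta<\epsilon<\sqrt{1-\delta^2}$. Suppose that $|1-2p|\le\delta$ for every nonzero eigenvalue $p$ of $K$, and that $F\le0$ on $\Gamma(Z)$. Then $\mathcal G$ is positive definite and*

$$\|\mathcal T^k\|_{\mathcal G}^2\le\frac{1+\theta}{1-\theta}\Bigl(\frac{1-\beta}{1+\beta}\Bigr)^k,\qquad k\ge0.$$

*Proof.* All eigenvalues of $K$ are less than one, so $\mathcal G$ is positive definite by (2.3). Since $C$ has full column rank, there is a unique $Y_k\in\operatorname{range}(C)$ with $C^*Y_k=V_k-C^*U_k$. Define

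$$E_k=Y_k^*KY_k+U_k^*(I-K)U_k+\epsilon\operatorname{Re}(Y_k^*U_k).$$

The first two terms add up to $\|e_k\|_{\mathcal G}^2$.

We work in an orthonormal eigenbasis of $K$. For an eigenvalue $p\neq0$ we have $2\sqrt{p(1-p)}\ge\sqrt{1-\delta^2}$. For $p=0$ the corresponding coordinate of $Y_k$ vanishes. The arithmetic-geometric mean inequality therefore gives

$$(1-\theta)\|e_k\|_{\mathcal G}^2\le E_k\le(1+\theta)\|e_k\|_{\mathcal G}^2.\tag{3.2}$$

It remains to prove that

$$\Delta:=\tfrac12\bigl[(1+\beta)E_{k+1}-(1-\beta)E_k\bigr]\le0.$$

Put $X=(U_{k+1}+U_k)/2$, $X'=(U_{k+1}-U_k)/2$ and $\hat Y=(Y_{k+1}+Y_k)/2$. The second equation of (2.2) gives

$$C^*(Y_{k+1}-Y_k)=2C^*X.\tag{3.3}$$

Hence $V_k=C^*(Y_k+U_k)=C^*(\hat Y-X')$, and the first equation of (2.2) becomes

$$ZX=-K\hat Y-(I-K)X'.\tag{3.4}$$

Fix a basis vector with eigenvalue $p$, and let $y_0,y_1,y_2,w$ be the corresponding coordinates of $\hat Y,X,X',ZX$. By (3.4), $w=-py_0-(1-p)y_2$. Let $d$ be the contribution of this coordinate to $\Delta$, and set

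$$d_0=(\beta+\epsilon)(|w|^2+|y_1|^2)-2(1+\beta\epsilon)\operatorname{Re}(\bar y_1w).$$

We claim that

$$d\le d_0+\frac{\theta^2-\epsilon^2}{\epsilon-\beta}\,|w-\beta y_1|^2.\tag{3.5}$$

If $p=0$, then $y_2=-w$ and $d=\beta(|w|^2+|y_1|^2)-2\operatorname{Re}(\bar y_1w)$. Thus

$$d_0-d=\epsilon\bigl(|w|^2+|y_1|^2-2\beta\operatorname{Re}(\bar y_1w)\bigr)\ge0,$$

and (3.5) follows from $\theta\ge\epsilon$.

If $p\ne0$, then by (3.3) the coordinates of $(Y,U)$ at steps $k+1$ and $k$ are $(y_0\pm y_1,\ y_1\pm y_2)$. Consequently,

$$d=\beta\bigl[p|y_0|^2+|y_1|^2+(1-p)|y_2|^2+\epsilon\operatorname{Re}(\bar y_1(y_0+y_2))\bigr]-2\operatorname{Re}(\bar y_1w)+\epsilon\bigl[|y_1|^2+\operatorname{Re}(\bar y_0y_2)\bigr].$$

Let $\xi=y_0-y_2$ and $s=1-2p$. Then $y_0=-w+(1-p)\xi$ and $y_2=-w-p\xi$, so

$$p|y_0|^2+(1-p)|y_2|^2=|w|^2+\tfrac14(1-s^2)|\xi|^2,\qquad y_0+y_2=-2w+s\xi,$$
$$\operatorname{Re}(\bar y_0y_2)=|w|^2-s\operatorname{Re}(\bar\xi w)-\tfrac14(1-s^2)|\xi|^2.$$

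Substituting these identities and completing the square in $\xi$, we obtain

$$d=d_0-\tfrac14(\epsilon-\beta)(1-s^2)|\xi|^2-\epsilon s\operatorname{Re}\bigl(\bar\xi(w-\beta y_1)\bigr)\le d_0+\frac{\epsilon^2s^2\,|w-\beta y_1|^2}{(\epsilon-\beta)(1-s^2)}.$$

Since $|s|\le\delta$ and $\epsilon^2\delta^2/(1-\delta^2)=\theta^2-\epsilon^2$, this proves (3.5).

A direct expansion shows that

$$(\epsilon-\beta)d_0=(1-\beta^2)|w-\epsilon y_1|^2-(1-\epsilon^2)|w-\beta y_1|^2.$$

Summing (3.5) over all coordinates therefore gives

$$(\epsilon-\beta)\Delta\le(1-\beta^2)\|ZX-\epsilon X\|^2-(1-\theta^2)\|ZX-\beta X\|^2.$$

The right-hand side vanishes if $X=0$. Otherwise it equals $F(\zeta)\|X\|^2$, where $\zeta\in\Gamma(Z)$ is generated by $X/\|X\|$. Hence $\Delta\le0$, and (3.2) completes the proof. $\square$

**Lemma 3.4.** *Let $0\le\delta<1$, and let $\zeta_0$ be nonreal with $\operatorname{Re}\zeta_0>0$. There is a closed disc in the open right half-plane, centered on the real axis and with $\zeta_0$ on its boundary, on which $r(\cdot,\delta)\le r(\zeta_0,\delta)$.*

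*Proof.* If $\delta=0$, then $r(\zeta,0)^2=|1-\zeta|/|1+\zeta|$, and the sublevel set itself is such a disc.

If $\delta>0$, we may assume $\operatorname{Im}\zeta_0>0$ and take $\beta,\epsilon$ from Lemma 3.1 applied to $\zeta_0$. Since $a,c>0$, we have $\beta<\epsilon<\sqrt{1-\delta^2}$. By Lemmas 3.1 and 3.2, $\{F\le0\}$ is a disc in the required position. For $\zeta$ in this disc, apply Lemma 3.3 to the scalar problem with $Z=\zeta$ and $K=(1-\delta)/2$. It gives $r(\zeta,\delta)^2\le(1-\beta)/(1+\beta)=r(\zeta_0,\delta)^2$. $\square$

We first settle the convergence region.

**Theorem 3.1.** *Let $H$ be positive definite and $B$ of full column rank. For $\alpha,\tau>0$, the UPSS method converges from every initial vector if and only if (1.2) holds.*

*Proof.* Sufficiency is [10, Theorem 3.1]. For necessity, (2.1) gives $\mathcal G(e_{k+1}-e_k)=-\mathcal A(e_{k+1}+e_k)$. The Hermitian part of $\mathcal A$ is $\operatorname{diag}(H,0)$, so

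$$e_{k+1}^*\mathcal Ge_{k+1}-e_k^*\mathcal Ge_k=-(e_{k+1}+e_k)^*\operatorname{diag}(H,0)(e_{k+1}+e_k)\le0.\tag{3.6}$$

If (1.2) fails, then $\mathcal G$ is singular or has a negative eigenvalue. In the first case a null vector $e$ of $\mathcal G$ satisfies $\mathcal Te=-e$. In the second case, choose $e_0$ with $e_0^*\mathcal Ge_0<0$; by (3.6), $e_k$ does not tend to zero. $\square$

The following theorem is our main result.

**Theorem 3.2.** *Let $\Gamma$ be admissible with angle $\phi$, let $0<\eta_1\le\eta_2$, and let $0<\tau<2\alpha/\eta_2$. Define*

$$\delta=\max_{j=1,2}\Bigl|1-\frac{\tau\eta_j}\alpha\Bigr|,\qquad R(\alpha,\tau)=\max_{z\in\Gamma}r(z/\alpha,\delta).$$

*Then $R(\alpha,\tau)<1$, and every problem in $\mathcal C(\Gamma,\eta_1,\eta_2)$ satisfies*

$$\|x_k-x_*\|_{\mathcal G}\le\cot(\phi/2)\,R(\alpha,\tau)^k\,\|x_0-x_*\|_{\mathcal G},\qquad k\ge0.\tag{3.7}$$

*Moreover,*

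$$\max_{\mathcal C(\Gamma,\eta_1,\eta_2)}\rho(\mathcal T)=R(\alpha,\tau).\tag{3.8}$$

*Proof.* We have $\delta<1$, and $|1-2p|\le\delta$ for all nonzero eigenvalues $p$ of $K$. Let

$$\beta=\min_{\zeta\in\Gamma/\alpha}\beta(\zeta,\delta)=\frac{1-R^2}{1+R^2}.$$

By Lemma 3.1 and compactness, $0<\beta\le\sqrt{1-\delta^2}$. In particular $R<1$.

Assume first that $\delta>0$, and put $J=[\beta,\sqrt{1-\delta^2}]$. We look for one $\epsilon\in J$ that serves all points of $\Gamma/\alpha$.

Fix $\zeta\in\Gamma/\alpha$; by symmetry we may take $\operatorname{Im}\zeta\ge0$. We have $\beta(\zeta,\delta)\ge\beta$, while $\beta(\zeta,\delta')\le\sqrt{1-\delta'^2}\to0$ as $\delta'\to1$. Hence $\beta(\zeta,\delta')=\beta$ for some $\delta'\in[\delta,1)$. Lemma 3.1 gives an $\epsilon\in J$ with $F(\zeta;\beta,\epsilon,\delta')=0$. Since $F$ is nondecreasing in its last argument, we conclude that

$$\max_{\zeta\in\Gamma/\alpha}\ \min_{\epsilon\in J}F(\zeta;\beta,\epsilon,\delta)\le0.$$

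We use the minimax theorem [20]: for a continuous convex-concave function on a product of two compact convex sets, the minimum and maximum may be exchanged. Here $F$ is convex in $\epsilon$ and affine in $(\operatorname{Re}\zeta,|\zeta|^2)$, and this pair ranges over a compact convex set. Thus some $\epsilon\in J$ satisfies $F\le0$ on all of $\Gamma/\alpha$.

If $\epsilon=\beta$, then $\theta>\beta$, and $F(\zeta)=(\theta^2-\beta^2)|\zeta-\beta|^2$ is positive at every nonreal point. This is impossible, so $\epsilon>\beta$. Lemma 3.2 now gives $\theta\le\cos\phi<1$. Since $\Gamma(Z)\subset\Gamma/\alpha$, Lemma 3.3 applies, and (3.7) follows from

$$\frac{1+\theta}{1-\theta}\le\frac{1+\cos\phi}{1-\cos\phi}=\cot^2(\phi/2).$$

If $\delta=0$, the same argument applies with any $\delta'\in(0,1)$ in place of $\delta$. Neither $\mathcal G$ nor $\phi$ depends on $\delta'$, so letting $\delta'\to0$ gives (3.7).

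By (3.7), $\rho(\mathcal T)\le R$ on the class. For equality, let $z\in\Gamma$ attain the maximum defining $R$, and take

$$P=Q=I_2,\qquad A=zI_2,\qquad B=\operatorname{diag}(\sqrt{\eta_1},\sqrt{\eta_2}).\tag{3.9}$$

This problem belongs to the class and splits into two scalar problems. One of them has $|s|=\delta$, so $\rho(\mathcal T)\ge r(z/\alpha,\delta)=R$. $\square$

For a circular segment, the maximum over $\Gamma$ is attained at a corner.

**Corollary 3.1.** *For $0<\tau<2\alpha/\eta_2$, the largest spectral radius over all problems satisfying (1.3) is given by (1.4). For these problems, (3.7) holds with this factor and with the constant $\sqrt{(M+\mu)/(M-\mu)}$.*

*Proof.* Take the disc of Lemma 3.4 for $\zeta_0=z_0/\alpha$. It has the form $|\zeta|^2-2\nu\operatorname{Re}\zeta+\nu'\le0$ with $\nu>0$. The left-hand side increases with $|\zeta|$ and decreases with $\operatorname{Re}\zeta$, so the disc contains $\Gamma_{\mu,M}/\alpha$. Hence $R(\alpha,\tau)=r(z_0/\alpha,\delta)$, which is (1.4). The constant follows from $\cos\phi=\mu/M$. $\square$

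**Remark 3.1.** Let $P=H$, as in the experiments of [10], and let $S=(A-A^*)/2\ne0$. Then (1.3) holds with $\mu=1$ and $M=\sqrt{1+\gamma^2}$, where $\gamma=\|H^{-1/2}SH^{-1/2}\|$. In this case (1.4) is attained for *every fixed* $A$ by suitable $B$ and $Q$.

To see this, let $j$ attain the maximum defining $\delta$. Take $Q=I$ and $B=\sqrt{\eta_j}H^{1/2}W$, where $W$ has orthonormal columns and its first column is an eigenvector of $\bar A$ for an eigenvalue $1\pm i\gamma$. Then (2.2) has a two-dimensional invariant subspace on which it is the extremal scalar problem.

**Remark 3.2.** The cross term in $E_k$ cannot be dropped. If $U_0=CV_0$, then $U_1=-U_0$ and equality holds in (3.6). Hence $\|\mathcal T\|_{\mathcal G}=1$ for all parameters satisfying (1.2).

## 4. Optimal Parameters

If $\tau\ge2\alpha/\eta_2$, then problem (3.9) is not convergent, by Theorem 3.1. It therefore suffices to minimize $R(\alpha,\tau)$ over $0<\tau<2\alpha/\eta_2$. Choose $z_*\in\Gamma$ with $\arg z_*=\phi$, and put

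$$\kappa=\frac{\eta_2}{\eta_1},\quad\delta_*=\frac{\kappa-1}{\kappa+1},\quad\gamma=\tan\phi,\quad\psi(t,\delta)=\frac{t\sqrt{(1-t^2)(1-\delta^2)}}{(1+\delta t)\sqrt{t^2+\gamma^2}}.$$

For the class (1.3), $z_*=z_0$.

**Theorem 4.1.** *Let $\Gamma$ be admissible and $0<\eta_1\le\eta_2$. The equation*

$$t^4+\delta_*(1+\gamma^2)t^3+2\gamma^2t^2-\gamma^2=0\tag{4.1}$$

*has exactly one root $t_*\in(0,1)$. The worst-case factor $R(\alpha,\tau)$ has the unique minimizer*

$$\alpha_*=\frac{\sqrt{(1-t_*^2)(t_*^2+\gamma^2)}}{t_*\sqrt{1-\delta_*^2}}\,\operatorname{Re}z_*,\qquad\tau_*=\frac{2\alpha_*}{\eta_1+\eta_2},$$

*and its minimum is*

$$R_*=\sqrt{\frac{1-\beta_*}{1+\beta_*}},\qquad\beta_*=\psi(t_*,\delta_*).$$

*Proof.* The polynomial in (4.1) is strictly increasing on $[0,1]$, negative at $0$ and positive at $1$. This gives the unique root.

Fix $\delta$. In the notation of Lemma 3.1, $\zeta$ lies on the ray $\arg\zeta=\phi$ exactly when $\tanh a\tan\omega=\gamma$. Thus $t=\tanh a\in(0,1)$ parametrizes the ray bijectively, and $\cos\omega=t/\sqrt{t^2+\gamma^2}$. By (3.1),

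$$\beta(\zeta,\delta)=\psi(t,\delta),\qquad\operatorname{Re}\zeta=\frac{t\sqrt{1-\delta^2}}{\sqrt{(1-t^2)(t^2+\gamma^2)}}.\tag{4.2}$$

The function $\psi$ is strictly decreasing in $\delta$. Moreover,

$$\frac{\partial}{\partial t}\log\psi(t,\delta)=-\frac{t^4+\delta(1+\gamma^2)t^3+2\gamma^2t^2-\gamma^2}{t(t^2+\gamma^2)(1-t^2)(1+\delta t)},$$

so $t_*$ is the unique maximizer of $\psi(\cdot,\delta_*)$. We also have $\delta=\max_j|1-\tau\eta_j/\alpha|\ge\delta_*$, with equality exactly when $\tau=2\alpha/(\eta_1+\eta_2)$.

For any $(\alpha,\tau)$, let $t$ correspond to $\zeta=z_*/\alpha$. Then

$$\frac{1-R^2}{1+R^2}\le\beta(z_*/\alpha,\delta)=\psi(t,\delta)\le\psi(t,\delta_*)\le\beta_*.$$

Hence $R\ge R_*$. Equality forces $\delta=\delta_*$ and $t=t_*$, which by (4.2) means $(\alpha,\tau)=(\alpha_*,\tau_*)$.

It remains to show that $R(\alpha_*,\tau_*)\le R_*$. Let $D$ be the disc of Lemma 3.4 for $\zeta_*=z_*/\alpha_*$ and $\delta_*$. Then $r(\cdot,\delta_*)\le R_*$ on $D$. Since $\zeta_*$ is the unique minimizer of $r(\cdot,\delta_*)$ on the ray, $D$ meets the ray only at $\zeta_*$ and is tangent to it there. This determines the disc:

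$$\alpha_*D=\Bigl\{z:\ |z|^2-\frac{2|z_*|}{\cos\phi}\operatorname{Re}z+|z_*|^2\le0\Bigr\}.$$

We finish by showing that $\Gamma\subset\alpha_*D$, which is a form of Gustafson's min-max theorem [13]. The function $|z|^2\cos^2\phi-(\operatorname{Re}z)^2$ is nonpositive on $\Gamma$ and vanishes at $z_*$. In the coordinates $(\operatorname{Re}z,|z|^2)$, the line segment from $z_*$ to any $z\in\Gamma$ stays in the image of $\Gamma$. Differentiating along it at $z_*$ gives

$$(|z|^2-|z_*|^2)\cos^2\phi-2\operatorname{Re}z_*\,(\operatorname{Re}z-\operatorname{Re}z_*)\le0.$$

As $\operatorname{Re}z_*=|z_*|\cos\phi$, this says that $z\in\alpha_*D$. $\square$

Thus the optimal factor depends on $\Gamma$ only through its angle.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1,*

$$1-\frac{2\cos\phi}{\sqrt\kappa}\le R_*\le\exp\Bigl(-\frac{\cos\phi}{2\sqrt\kappa}\Bigr).$$

*If $\kappa=1$, then $\alpha_*=|z_*|$, $\tau_*=\alpha_*/\eta_1$ and $R_*=\sqrt{\tan(\phi/2)}$.*

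*Proof.* Write

$$\psi(t,\delta_*)=\frac t{\sqrt{t^2+\gamma^2}}\cdot\frac{2\sqrt{\kappa(1-t^2)}}{\kappa(1+t)+1-t}.$$

The first factor lies between $t\cos\phi$ and $\cos\phi$. The last denominator lies between $\kappa$ and $2\kappa$. Using $t=1/\sqrt2$ for the lower estimate, we find

$$\frac{\cos\phi}{2\sqrt\kappa}\le\beta_*\le\frac{2\cos\phi}{\sqrt\kappa}.$$

The bounds follow from $1-\beta_*\le R_*\le e^{-\beta_*}$.

If $\kappa=1$, then $\delta_*=0$. On the ray, $r(\zeta,0)^2=|1-\zeta|/|1+\zeta|$ is smallest at $|\zeta|=1$, where it equals $\tan(\phi/2)$. $\square$

**Remark 4.1.** As $\phi\to0$, we have $\beta_*\to\sqrt{1-\delta_*^2}$ and hence $R_*\to(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This is the optimal GSOR factor for Hermitian $A$ [2].

**Remark 4.2.** Consider the exact preconditioned Uzawa method, in which $u_{k+1}=A^{-1}(f-Bv_k)$ and $v_k$ is updated as in Method 2.1. On problem (3.9) with $z=z_*$, its error multipliers are $1-\tau\eta_j/z_*$. Convergence requires $\tau\eta_2<2|z_*|\cos\phi$, and then

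$$|1-\tau\eta_1/z_*|^2>1-\frac{4\cos^2\phi}{\kappa}.$$

For large $\kappa/\cos^2\phi$, every fixed $\tau$ thus needs at least of the order of $\kappa/\cos^2\phi$ steps per digit. The optimized UPSS method needs $O(\sqrt\kappa/\cos\phi)$ steps, each with one solve with $\alpha P+A$ instead of $A$.

**Remark 4.3.** The UPSS preconditioned matrix is $I-\mathcal T$. Under the assumptions of Theorem 3.2, its eigenvalues lie in the disc with center $1$ and radius $R(\alpha,\tau)$. Left preconditioned GMRES in the $\mathcal G$-inner product reduces the preconditioned residual by at least the factor $\cot(\phi/2)R(\alpha,\tau)^k$ in $k$ steps, since $(1-z)^k$ is an admissible residual polynomial.

## 5. Application to a Model Problem

In the convection-diffusion example of [10, Section 5],

$$A=I_2\otimes(I_l\otimes T+T\otimes I_l),\qquad T=h^{-2}\operatorname{tridiag}(-1-qh/2,\ 2,\ -1+qh/2),$$

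with $h=1/(l+1)$, $l\ge2$ and $q>0$. Take $P=H$ and $Q=B^*H^{-1}B$, so that $\eta_1=\eta_2=1$.

The number $\gamma$ of Remark 3.1 can be computed exactly. For real $\nu$, each diagonal block of $H+i\nu S$ is the Kronecker sum of two copies of a Hermitian tridiagonal Toeplitz matrix. The smallest eigenvalue of that Toeplitz matrix is

$$2h^{-2}\Bigl(1-\sqrt{1+\nu^2q^2h^2/4}\,\cos\pi h\Bigr).$$

Both matrices $H\pm i\nu S$ are positive semidefinite exactly when $|\nu|\gamma\le1$. Therefore

$$\gamma=\frac{qh}2\cot(\pi h)<\gamma_0:=\frac q{2\pi}.$$

Apply Theorem 3.2 and Corollary 4.1 to the segment with corner $1+i\gamma_0$, noting that $\cot(\phi/2)=R_*^{-2}$. With $\alpha=\tau=\sqrt{1+\gamma_0^2}$, on every mesh,

$$\|x_k-x_*\|_{\mathcal G}\le R_*^{\,k-2}\|x_0-x_*\|_{\mathcal G},\qquad R_*=\Bigl(\frac{\gamma_0}{1+\sqrt{1+\gamma_0^2}}\Bigr)^{1/2}.$$

Table 1 evaluates these formulas and involves no new experiments.

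**Table 1:** Guaranteed and reported step counts for a reduction by $10^{-6}$.

| $q$ | $\alpha=\tau$ | $R_*$ | Guaranteed steps, any mesh | Steps reported in [10, Tables 1–2] |
|---|---|---|---|---|
| 1 | 1.013 | 0.281 | 13 | 8–10 |
| 10 | 1.880 | 0.743 | 49 | 30–39 |

The last two columns are not strictly comparable. Ref. [10] measures the Euclidean residual for one right-hand side, solves with $Q$ inexactly, and tunes the parameters on each mesh. Even so, the theory agrees with two features of those experiments: the counts do not grow under mesh refinement, and the best values of $\alpha$ and $\tau$ nearly coincide.

## 6. Conclusion

For saddle-point problems with positive definite $H$ and $B$ of full column rank, the condition of Dou, Yang and Wu describes the whole convergence region of the UPSS method. On each class $\mathcal C(\Gamma,\eta_1,\eta_2)$ we obtained the exact worst-case factor, a dimension-free error bound, and the unique optimal parameters.

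These results assume fixed parameters and exact inner solves, and optimality refers to the worst case over a class. An individual problem may converge faster with other parameters. Inexact inner solves and adaptive estimation of $z_*$, $\eta_1$ and $\eta_2$ remain to be studied.
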